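# A Short Proof of Exact Recovery for Hyperspectral Super-Resolution Under General Spatial Blurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperspectral super-resolution reconstructs an image cube from two observations, one degraded in space and the other in wavelength. Wang, Li, Gui, Du, and Fowler gave rank conditions for exact recovery when the spatial blurring is not separable. Their argument goes through the generic uniqueness of a block-term decomposition. We prove their theorem with one dimension count and one block-matrix identity. The proof uses no result on the uniqueness of tensor decompositions. It also shows that recovery holds for every core tensor that meets the rank conditions, and that the three dimension inequalities in the original statement can be dropped.

**Index Terms.** Hyperspectral super-resolution, recoverability, nonseparable blurring, Tucker decomposition, Kronecker decomposition.

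## 1 Introduction

A hyperspectral image (HSI) records many spectral bands on a coarse spatial grid, while a multispectral image (MSI) records a few bands on a fine grid. Hyperspectral super-resolution (HSR) combines the two to estimate a super-resolution image (SRI) that is fine in both respects. The observations alone do not determine the SRI, so a basic question is *recoverability*: which structural assumptions make the solution unique?

Tensor models give several answers. Kanatsoulis et al. [2] proved recoverability under a canonical polyadic model, Prévost et al. [3] under a Tucker model, and Ding et al. [4] under a block-term model. Later work allows variability between the images [5], variability of the endmembers [6], and unregistered images [7]. The usual setting is the tensor formulation (TF-HSR), in which the blurring acts separately on rows and on columns.

An obliquely oriented anisotropic blur does not act in this way. Wang et al. [1] therefore introduced a generalized tensor formulation (GTF-HSR), in which the spatial degradation is a sum of separable terms. Their main theorem [1, Thm. 3.2] guarantees recovery of an SRI of low Tucker rank. Their argument, the only earlier one that we know of, first seeks to identify a block-term decomposition from the HSI alone. It then uses the MSI to remove the remaining ambiguities.

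We use the two images in the opposite order, as Prévost et al. [3] did for separable blurring. Once the MSI has fixed the two spatial subspaces, the HSI equation is linear in what remains, and its coefficient matrices can be cancelled. No decomposition has to be identified. Our contributions are the following.

- We prove [1, Thm. 3.2] at full strength in a few lines of linear algebra, without its genericity assumption or its dimension inequalities.
- From the same identity, we obtain an exact criterion for recovery and a deterministic form of the companion result [1, Cor. 3.1] on the failure of TF-HSR.
- We show that the uniqueness lemma used in [1] is false for two or more terms. The new proof therefore also closes a gap.

Sec. 2 sets up the problem. Sec. 3 states the results and compares the proof with earlier ones, and Sec. 4 concludes. The proofs are in Sec. 5, and the whole proof of the main theorem is Sec. 5.1.

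## 2 Background

### 2.1 Tensors and Notation

Our notation largely follows [1]. All arrays are real. The column space and pseudo-inverse of a matrix $\mathbf U$ are $\mathsf{col}\{\mathbf U\}$ and $\mathbf U^\dagger$. The Kronecker product is $\otimes$, and $\mathsf{Vec}$ stacks the columns of a matrix.

We regard a third-order tensor $\mathcal T$ as the list of its frontal slices, or *bands*, $\mathbf T_1,\mathbf T_2,\dots$. Its first two unfoldings are
$$
\mathbf T_{[1]}=[\mathbf T_1,\mathbf T_2,\dots],\qquad
\mathbf T_{[2]}=[\mathbf T_1^T,\mathbf T_2^T,\dots],
$$
and the $k$th row of $\mathbf T_{[3]}$ is $\mathsf{Vec}(\mathbf T_k)^T$. The *Tucker rank* of $\mathcal T$ is the triple of ranks of these unfoldings. Such triples are compared entrywise.

A *Tucker decomposition* of $\mathcal Z\in\mathbb R^{M_1\times M_2\times S}$ is an expression
$$
\mathcal Z=\mathcal G\times_1\mathbf U_1\times_2\mathbf U_2\times_3\mathbf U_3, \tag{2.1}
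$$
with core $\mathcal G\in\mathbb R^{L_1\times L_2\times C}$ and factors $\mathbf U_1\in\mathbb R^{M_1\times L_1}$, $\mathbf U_2\in\mathbb R^{M_2\times L_2}$, and $\mathbf U_3\in\mathbb R^{S\times C}$. It means that
$$
\mathbf Z_k=\mathbf U_1\Big(\sum_{c=1}^C(\mathbf U_3)_{k,c}\,\mathbf G_c\Big)\mathbf U_2^T,\qquad k=1,\dots,S. \tag{2.2}
$$
In particular, $\mathsf{col}\{\mathbf Z_{[i]}\}\subseteq\mathsf{col}\{\mathbf U_i\}$ for $i=1,2$.

### 2.2 Existing Formulations of HSR

Let $m_1<M_1$, $m_2<M_2$, and $s<S$. In the matrix formulation of HSR, an SRI $\mathcal Z\in\mathbb R^{M_1\times M_2\times S}$ produces an HSI $\mathcal X\in\mathbb R^{m_1\times m_2\times S}$ and an MSI $\mathcal Y\in\mathbb R^{M_1\times M_2\times s}$ through
$$
\mathbf X_{[3]}=\mathbf Z_{[3]}\mathbf D,\qquad \mathbf Y_{[3]}=\mathbf R\mathbf Z_{[3]}, \tag{2.3}
$$
where $\mathbf D$ and $\mathbf R$ are given degradation matrices. As in [1], fix a Kronecker decomposition
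$$
\mathbf D=\sum_{r=1}^K\big(\mathbf P_2^{(r)}\otimes\mathbf P_1^{(r)}\big)^T,\qquad \mathbf P_i^{(r)}\in\mathbb R^{m_i\times M_i},\quad K\ge1.
$$
In [1], $K$ is the least possible number of terms, called the Kronecker rank $\mathsf{kr}_{\mathbf D}$. We do not need minimality. Since $(\mathbf P_2\otimes\mathbf P_1)\mathsf{Vec}(\mathbf Z_k)=\mathsf{Vec}(\mathbf P_1\mathbf Z_k\mathbf P_2^T)$, the equations (2.3) are equivalent to those of the next definition, which is [1, Def. 3.2] written band by band.

**Definition 2.1 (GTF-HSR).** *A solution to GTF-HSR is a tensor $\mathcal Z\in\mathbb R^{M_1\times M_2\times S}$ satisfying*
$$
\mathbf X_k=\sum_{r=1}^K\mathbf P_1^{(r)}\mathbf Z_k\big(\mathbf P_2^{(r)}\big)^T,\qquad k=1,\dots,S, \tag{2.4}
$$
$$
\mathbf Y_j=\sum_{k=1}^S\mathbf R_{j,k}\,\mathbf Z_k,\qquad j=1,\dots,s. \tag{2.5}
$$

TF-HSR replaces (2.4) by $\mathbf X_k=\mathbf P_1\mathbf Z_k\mathbf P_2^T$ for a single pair of matrices $\mathbf P_1,\mathbf P_2$.

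## 3 A Deterministic Recoverability Analysis

### 3.1 Recoverability in GTF-HSR

From now on, the true SRI $\mathcal Z$ is a solution to GTF-HSR with Tucker decomposition (2.1), and
$$
\mathbf A_i=\big[\mathbf P_i^{(1)}\mathbf U_i,\dots,\mathbf P_i^{(K)}\mathbf U_i\big]\in\mathbb R^{m_i\times KL_i},\qquad i=1,2.
$$

**Theorem 3.1.** *Assume that*
$$
\operatorname{rank}\{\mathbf Y_{[i]}\}=L_i,\qquad i=1,2, \tag{3.1}
$$
$$
\operatorname{rank}\{\mathbf A_i\}=KL_i,\qquad i=1,2. \tag{3.2}
$$
*Then every solution to GTF-HSR of Tucker rank at most $(L_1,L_2,S)$ equals $\mathcal Z$.*

The proof is in Sec. 5.1. The theorem of Wang et al. [1, Thm. 3.2] assumes (3.1) and (3.2) with $K=\mathsf{kr}_{\mathbf D}$. It further assumes that $\mathcal G$ has an absolutely continuous distribution, that all three factors have full column rank, and that
$$
L_1\le L_2C,\qquad L_2\le L_1C,\qquad S\ge3.
$$
It asserts the same conclusion with probability 1. It is therefore a special case of Thm. 3.1.

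The proof also shows exactly what is needed in place of (3.2).

**Proposition 3.1.** *Assume (3.1). The conclusion of Thm. 3.1 holds if and only if the map $\mathbf H\mapsto\mathbf A_1(\mathbf I_K\otimes\mathbf H)\mathbf A_2^T$ is injective on $\mathbb R^{L_1\times L_2}$.*

Finally, (3.2) prevents any separable model from explaining the HSI when $K>1$.

**Proposition 3.2.** *Assume (3.2), $K>1$, and $\mathcal Z\ne0$. Then $\mathcal Z$ is not a solution to TF-HSR for any choice of $\mathbf P_1$ and $\mathbf P_2$.*

The two propositions are proved in Secs. 5.2 and 5.3, and neither is used for Thm. 3.1. Under the assumptions of [1], we have $\mathcal Z\neq0$ with probability 1, so Prop. 3.2 implies [1, Cor. 3.1].

### 3.2 Comparison With Existing Proofs

**Separable blurring.** The closest earlier argument is that of Prévost et al. [3, Thm. V.1], which treats $K=1$. It reads the spatial subspaces from the MSI and the spectral subspace from the HSI. It then shows that the normal equations for the core are nonsingular, using the eigenvalues of a Kronecker sum. That theorem also covers a second regime, in which $\mathbf R\mathbf U_3$ has full column rank, which is not at issue here. Borsoi et al. [5] likewise find the factors first and then solve a linear system for the core.

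Our dimension count is the one in [3], and it also appears near the end of the proof in [1]. Our block-matrix identity is the standard expression for a slice of a block-term decomposition [8]. What we add is the observation that these two facts, applied to the difference of two solutions, prove the theorem for every $K$. Working with one band at a time also removes the need for the spectral subspace and the normal equations.

**General blurring.** The argument in [1] rests on an essential-uniqueness lemma in its supplemental material. That lemma is argued through pseudo-inverses of slices, invariant subspaces, genericity, and a matching of block permutations. It is then combined with a theorem of De Lathauwer [8, Thm. 5.1], after which the changes of basis in the $K$ terms are reconciled. None of these steps occurs in our proof. In addition, the argument in [1] considers competing solutions of spectral rank at most $C$, whereas its statement allows spectral rank $S$. Our proof covers the full class.

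The lemma concerns tensors with bands $\mathbf T_k=\sum_{r=1}^K\mathbf E_r\mathbf C_k\mathbf F_r^T$, where the shared core $\mathcal C$ is generic and both $[\mathbf E_1,\dots,\mathbf E_K]$ and $[\mathbf F_1,\dots,\mathbf F_K]$ have full column rank. Under inequalities on the dimensions of $\mathcal C$, it asserts in particular that $\mathcal T$ determines the spaces $\mathsf{col}\{\mathbf E_r\}$. This is false for $K\ge2$, since for every core
$$
\mathbf E_1\mathbf C_k\mathbf F_1^T+\mathbf E_2\mathbf C_k\mathbf F_2^T
=(\mathbf E_1+\mathbf E_2)\mathbf C_k\mathbf F_1^T+\mathbf E_2\mathbf C_k(\mathbf F_2-\mathbf F_1)^T .
$$
The new factors satisfy the same rank conditions. Yet $\mathsf{col}\{\mathbf E_1+\mathbf E_2\}$ is none of the spaces $\mathsf{col}\{\mathbf E_r\}$, because the columns of $[\mathbf E_1,\dots,\mathbf E_K]$ are independent. Thm. 3.1 and Prop. 3.2 show that the two results which [1] derives from this lemma are nevertheless true.

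## 4 Conclusion

Exact recovery under general spatial blurring follows from two facts. The MSI determines the spatial subspaces of every solution of the prescribed rank, and the spatial degradation is injective on bands whose columns and rows lie in those subspaces. This gives the recovery theorem of [1] deterministically and under fewer hypotheses, even though the block-term decomposition of the HSI is not unique.

## 5 Supplemental Material

### 5.1 Proof of Thm. 3.1

Let $\hat{\mathcal Z}$ be a solution of Tucker rank at most $(L_1,L_2,S)$, and let $i\in\{1,2\}$. By (2.5), each band of $\mathcal Y$ is a linear combination of the bands of $\hat{\mathcal Z}$, and also of the bands of $\mathcal Z$. Hence $\mathsf{col}\{\mathbf Y_{[i]}\}$ lies in both $\mathsf{col}\{\hat{\mathbf Z}_{[i]}\}$ and $\mathsf{col}\{\mathbf U_i\}$. It has dimension $L_i$ by (3.1), and these two spaces have dimension at most $L_i$. Therefore
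$$
\mathsf{col}\{\hat{\mathbf Z}_{[i]}\}=\mathsf{col}\{\mathbf Y_{[i]}\}=\mathsf{col}\{\mathbf U_i\}. \tag{5.1}
$$

Fix a band $k$ and put $\boldsymbol\Delta=\hat{\mathbf Z}_k-\mathbf Z_k$. By (5.1) and (2.2), the columns of $\boldsymbol\Delta$ lie in $\mathsf{col}\{\mathbf U_1\}$ and its rows lie in $\mathsf{col}\{\mathbf U_2\}$. Thus $\boldsymbol\Delta=\mathbf U_1\mathbf H\mathbf U_2^T$ with $\mathbf H=\mathbf U_1^\dagger\boldsymbol\Delta(\mathbf U_2^\dagger)^T$. Both tensors satisfy (2.4), so
$$
\mathbf 0=\sum_{r=1}^K\big(\mathbf P_1^{(r)}\mathbf U_1\big)\mathbf H\big(\mathbf P_2^{(r)}\mathbf U_2\big)^T
=\mathbf A_1\begin{bmatrix}\mathbf H&&\\&\ddots&\\&&\mathbf H\end{bmatrix}\mathbf A_2^T. \tag{5.2}
$$
By (3.2), $\mathbf A_1$ has a left inverse and $\mathbf A_2^T$ has a right inverse. Hence $\mathbf H=\mathbf 0$, and $\hat{\mathbf Z}_k=\mathbf Z_k$ for every $k$. ∎

### 5.2 Proof of Prop. 3.1

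The derivation of (5.2) uses only (3.1), so injectivity is sufficient.

Conversely, let $\mathbf H\ne\mathbf 0$ lie in the kernel of the map. Since $s<S$, there is a vector $\mathbf w\ne\mathbf 0$ with $\mathbf R\mathbf w=\mathbf 0$. The tensor with bands $\mathbf Z_k+w_k\mathbf U_1\mathbf H\mathbf U_2^T$ satisfies (2.4) by the choice of $\mathbf H$, and (2.5) by the choice of $\mathbf w$. Its Tucker rank is at most $(L_1,L_2,S)$ by (2.2). It differs from $\mathcal Z$, because $\mathbf U_1$ and $\mathbf U_2$ have full column rank by (3.1) and (5.1). ∎

### 5.3 Proof of Prop. 3.2

Choose a nonzero band and use (2.2) to write it as $\mathbf Z_k=\mathbf U_1\mathbf H\mathbf U_2^T$, so that $\mathbf H\neq\mathbf 0$. By (2.4), $\mathbf X_k=\mathbf A_1(\mathbf I_K\otimes\mathbf H)\mathbf A_2^T$. Condition (3.2) and $K>1$ then give, for any $\mathbf P_1$ and $\mathbf P_2$,
$$
\operatorname{rank}\{\mathbf X_k\}=K\operatorname{rank}\{\mathbf H\}>\operatorname{rank}\{\mathbf H\}\ge\operatorname{rank}\{\mathbf P_1\mathbf Z_k\mathbf P_2^T\}.
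$$
Thus $\mathbf X_k\ne\mathbf P_1\mathbf Z_k\mathbf P_2^T$. ∎

## References

Statement numbers and comments concerning [1] and [3] refer to their arXiv versions.

[1] Y. Wang, W. Li, Y. Gui, Q. Du, and J. E. Fowler, "A generalized tensor formulation for hyperspectral image super-resolution under general spatial blurring," arXiv:2409.18731, 2024.

[2] C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos, and W.-K. Ma, "Hyperspectral super-resolution: A coupled tensor factorization approach," *IEEE Trans. Signal Process.*, vol. 66, 2018. arXiv:1804.05307.

[3] C. Prévost, K. Usevich, P. Comon, and D. Brie, "Hyperspectral super-resolution with coupled Tucker approximation: Recoverability and SVD-based algorithms," *IEEE Trans. Signal Process.*, vol. 68, 2020. arXiv:1811.11091.

[4] M. Ding, X. Fu, T.-Z. Huang, J. Wang, and X.-L. Zhao, "Hyperspectral super-resolution via interpretable block-term tensor modeling," *IEEE J. Sel. Topics Signal Process.*, vol. 15, 2021. arXiv:2006.10248.

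[5] R. A. Borsoi, C. Prévost, K. Usevich, D. Brie, J. C. M. Bermudez, and C. Richard, "Coupled tensor decomposition for hyperspectral and multispectral image fusion with inter-image variability," *IEEE J. Sel. Topics Signal Process.*, vol. 15, 2021. arXiv:2006.16968.

[6] M. Ding and X. Fu, "Rethinking coupled tensor analysis for hyperspectral super-resolution: Recoverable modeling under endmember variability," arXiv:2512.19489, 2025.

[7] J. Song, S. Shrestha, and X. Fu, "Unregistered spectral image fusion: Unmixing, adversarial learning, and recoverability," arXiv:2603.21510, 2026.

[8] L. De Lathauwer, "Decompositions of a higher-order tensor in block terms—Part II: Definitions and uniqueness," *SIAM J. Matrix Anal. Appl.*, vol. 30, no. 3, pp. 1033–1066, 2008.
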